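# Separating hedging from investment under a finite credit line

Claude

*Autonomous unpublished manuscript*

An investor whose utility function is finite on the whole real line, and who has sold a bounded claim, can approach the optimal expected utility using portfolios with a finite credit line. We ask whether this remains true when the optimal investment is left in place and the credit line applies to the hedge alone. Assuming reasonable asymptotic elasticity and locally bounded prices, we find necessary and sufficient conditions on the utility function, both for general markets and for markets with finitely many periods. For continuous prices, and risk aversion of order $|w|^{\alpha-1}$, $0<\alpha\le1$, at large losses $w$, the condition is an integral test. Whenever one of these conditions fails, we construct a digital option whose indifference price is an arbitrarily small fraction of its face value, while a seller whose hedge has finite credit must charge almost the whole face value. In general markets this happens for every utility function which is unbounded above.

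## 1. Introduction and statement of results

This article concerns an investor who has chosen an optimal portfolio and then sells a bounded contingent claim. The utility based hedge is the change in the portfolio caused by the sale. We ask whether the hedge can be run as a separate account with a finite credit line, at an arbitrarily small loss of utility.

The duality theory of [8] was carried over to utility functions on the whole real line in [12], and Owen [10] added a short position in a bounded claim. His proof limits the credit of the investor's *total* position and recovers the optimum as the limit is lifted. In [10], Remark 1.2(ii), he goes beyond bounded claims by subtracting a stochastic integral and adjusting the notion of admissibility. Our question is whether the optimal investment can be subtracted in this way with no adjustment. Unbounded claims were later treated in [11, 4, 3]. In [11] the endowment may be translated by suitable stochastic integrals, but finite credit lines are shown to suffice only for endowments bounded from below.

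For exponential utility the answer is essentially known to be positive. By [9], Proposition 3, hedging is then an optimization problem under the minimal entropy measure, and bounded gains suffice in such problems [5, 7]. This rests on the optimal wealth being a martingale under all martingale measures of finite entropy, which can fail for other utility functions [13]. We know of no earlier answer beyond the exponential case.

Let $U:\mathbb R\to\mathbb R$ be strictly concave and continuously differentiable, normalized so that $U(0)>0$. We assume throughout the Inada conditions and reasonable asymptotic elasticity:

$$U'(-\infty)=\infty,\quad U'(\infty)=0,\quad \liminf_{w\to-\infty}\frac{wU'(w)}{U(w)}>1,\quad \limsup_{w\to\infty}\frac{wU'(w)}{U(w)}<1.\tag{1}$$

Put $V(y)=\sup_w[U(w)-wy]$ for $y\ge0$. A measure $Q$ has *finite entropy* if $E[V(y\,dQ/dP)]<\infty$ for some $y>0$, and then by (1) for all $y>0$.

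A *market* is a locally bounded $d$-dimensional semimartingale $S$ on $[0,T]$, on a filtered probability space satisfying the usual conditions, which admits an equivalent local martingale measure of finite entropy. It has *finitely many periods* if $S$ and the filtration change only at finitely many deterministic dates. A portfolio $H$ is *admissible* if $H\cdot S$ is bounded from below by a constant. We write $\mathcal Y$ for the cone of nonnegative multiples of densities of absolutely continuous local martingale measures.

For $x\in\mathbb R$ and a bounded claim $B$, the value function of [10] is

$$u(x,B)=\sup_{H\text{ admissible}}E[U(x+(H\cdot S)_T-B)].\tag{2}$$

We use the following facts from [10], Theorem 1.1, and [11], Theorems 1.8 and 1.9. First,

$$u(x,B)=\min_{Y\in\mathcal Y}E[V(Y)+Y(x-B)]<\infty.\tag{3}$$

Second, there is an optimal investment $X=x+\hat H\cdot S$, whose terminal value $W=X_T$ satisfies $E[U(W)]=u(x,0)$. The variable $\hat Y=U'(W)$ is a multiple of the density of an equivalent local martingale measure $\hat Q$. The process $X$ is a $\hat Q$-martingale, and a supermartingale under each local martingale measure of finite entropy.

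If the investment is kept and the hedge must be admissible, the value becomes

$$h(x,B)=\sup_{H\text{ admissible}}E[U(W+(H\cdot S)_T-B)].\tag{4}$$

Fenchel's inequality, with the minimizer in (3), gives $h\le u$. We say that $U$ *separates* in a class of markets if $h(x,B)=u(x,B)$ for every market in the class, every $x$ and every bounded $B$. The two problems lead to the selling prices

$$p(x,B)=\inf\{s:u(x,B-s)\ge u(x,0)\},\qquad \bar p(x,B)=\inf\{s:h(x,B-s)\ge u(x,0)\}.$$

If $0\le B\le N$, then $0\le p\le\bar p\le N$. Finally, let

$$\eta(z)=\sup_{w\ge z}\frac{wU'(w)}{U(w)}\in(0,1],\qquad z\ge1.$$

This function decreases to the asymptotic elasticity at $+\infty$.

**THEOREM 1.1.** *Let $U$ satisfy (1).*

(i) *$U$ separates in markets with finitely many periods if and only if, for every $b>0$,*

$$U'(w-b)=O\big(|w|U'(w)\big)\quad\text{as }w\to-\infty.\tag{5}$$

(ii) *$U$ separates in all markets if and only if there are $c\in(0,1)$ and $C<\infty$ such that*

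$$zU'(z)\,U'(w-cz)\le C\Big(1+\frac{w^-}{z}\Big)U'(w)\quad\text{for all }z\ge1,\ w\le cz.\tag{6}$$

(iii) *Suppose that, for some $\alpha\in(0,1]$ and positive constants $\gamma_1,\gamma_2$,*

$$\gamma_1(1+|w|)^{\alpha-1}\le\log\frac{U'(w-1)}{U'(w)}\le\gamma_2(1+|w|)^{\alpha-1},\qquad w\le0.\tag{7}$$

*Then $U$ separates in markets with continuous $S$ if and only if*

$$\int_1^\infty\Big(\log\frac1{\eta(z)}\Big)^{1/\alpha}\frac{dz}{z^2}=\infty.\tag{8}$$

(iv) *In each of these three settings, suppose that the criterion fails, and let $\varepsilon\in(0,1)$. Then there are a market of that class with one risky asset, a capital $x$, an event $A$ and a number $N>0$ such that*

$$p(x,N1_A)\le\varepsilon N,\qquad \bar p(x,N1_A)\ge(1-\varepsilon)N.\tag{9}$$

**COROLLARY 1.2.** *Let $\alpha,\beta>0$, and let $U'(w)=\exp(|w|^\alpha)$ for $w\le0$ and $U'(w)=\exp(-w^\beta)$ for $w\ge0$. Then $U$ separates*

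- *in markets with finitely many periods if and only if $\alpha\le1$;*
- *in markets with continuous $S$ if and only if $\alpha\le\beta$;*
- *in all markets if and only if $\alpha\le\min\{1,\beta\}$.*

**REMARKS 1.3.** (i) Every $U$ separates in complete markets. Let $F=x+(H\cdot S)_T$ with $H$ admissible, and let $c_K$ be the $\hat Q$-mean of $(F-W)\vee(-K)$. Then $G=(F-W)\vee(-K)-c_K$ is the gain of an admissible hedge, $W+G\ge F-c_K^+$, and $c_K^+\to0$ as $K\to\infty$.

(ii) If $0<a_1\le-U''/U'\le a_2$, then (6) holds with $c=a_1/(2a_2)$. On the other hand, (6) with $w=cz$ gives $U'(z)=O(U'(cz)/z)$, which forces $U$ to be bounded above.

(iii) Let $U'(w)=e^{-w}$ for $w\le0$ and $U'(w)=\exp(-w/\log(e+w))$ for $w\ge0$. Then (5), (7) and (8) hold with $\alpha=1$, while (6) fails at $w=0$. A counterexample for this investor needs both jumps and infinitely many periods.

(iv) With finitely many periods, $X$ is a martingale under every local martingale measure of finite entropy, by [6]. Theorem 1.1(i) therefore shows that separation can fail where the phenomenon of [13] is absent.

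(v) In (9), $x$ and $N$ may depend on $\varepsilon$. For continuous prices we do not give a criterion outside the cases covered by Theorem 1.1(iii) and Corollary 1.2.

## 2. Limiting the credit of the hedge

For $Y\in\mathcal Y$ put

$$D(Y)=V(Y)+YW-U(W)\ge0,\qquad \mathcal Y_0=\{Y\in\mathcal Y:E[D(Y)]<\infty\}.$$

Elements of $\mathcal Y_0$ are not required to have finite entropy. By the definition of $V$, for every $r\ge0$,

$$D(Y)\ge U(W-r)-U(W)+rY\ge r\big(Y-U'(W-r)\big).\tag{10}$$

The first inequality with $r=W^+$ gives $YW^+\le D(Y)+U(W)^+$. Thus $YW^+$ is integrable for $Y\in\mathcal Y_0$. The duality argument in the next lemma is standard; compare [11], Lemma 2.2.

**LEMMA 2.1.** *Assume (5), and suppose that every $Y\in\mathcal Y_0$ satisfies*

$$E[YW]\ge xE[Y].\tag{11}$$

*Then $h(x,B)=u(x,B)$ for all bounded $B$.*

PROOF. For $b>0$ we have $U(W-b)\ge U(W)-bU'(W-b)$, and (5) gives $U'(W-b)\le C_b(1+W^-\hat Y)\in L^1$. Also $U(W+b)\le U(W)+b\hat Y$. Hence $\Phi(G)=E[U(W-B+G)]$ is finite, concave and norm continuous on $L^\infty$.

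The terminal values of uniformly bounded integrals $H\cdot S$ form a subspace on which $\Phi\le h:=h(x,B)$. By the Hahn–Banach theorem there is $\lambda\in(L^\infty)^*$, vanishing on this subspace, such that

$$\Phi(G)-\lambda(G)\le h\quad\text{for all }G\in L^\infty.$$

Since $\Phi$ is increasing, $\lambda\ge0$. If $F_n\downarrow\emptyset$, the choice $G=-k1_{F_n}$ gives $k\lim_n\lambda(1_{F_n})\le h-\Phi(0)$ for every $k$. So $\lambda$ has a density $Y$, and $Y\in\mathcal Y$ because $S$ is locally bounded.

Maximize $U(W-B+g)-Yg$ pointwise over $|g|\le k$ and let $k\to\infty$. Monotone convergence gives $E[V(Y)+Y(W-B)]\le h$. Thus $Y\in\mathcal Y_0$, and (11) and (3) yield $h\ge E[V(Y)+Y(x-B)]\ge u(x,B)$. ∎

For real $n>\max\{|x|,2\}$ let $\tau_n=\inf\{t:X_t\ge n\}$, with $\inf\emptyset=\infty$, and let $\Omega_n=\{\tau_n\le T\}$. These events decrease to a null set.

**LEMMA 2.2.** *If $Y\in\mathcal Y_0$ and $\liminf_nE[YX_{\tau_n};\Omega_n]=0$, then (11) holds. Moreover,*

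$$E[\hat Y;\Omega_n]\le\frac2n\,\eta(n/2)\,E[U(W)^+].\tag{12}$$

PROOF. We may assume that $Y=dQ/dP$. Whenever $E[YX_{\tau_n};\Omega_n]$ is finite, the stopped integral $X^{\tau_n}$ is bounded above by a $Q$-integrable variable. By the Ansel–Stricker theorem [1] it is a $Q$-local martingale, and hence a submartingale. Therefore

$$x\le E[YW;\Omega_n^c]+E[YX_{\tau_n};\Omega_n].$$

The first term tends to $E[YW]\in[-\infty,\infty)$, which proves (11). For (12), optional sampling under $\hat Q$ gives

$$nE[\hat Y;\Omega_n]\le E[\hat YW;\Omega_n]\le\tfrac n2E[\hat Y;\Omega_n]+E[WU'(W);W\ge n/2].\qquad∎$$

In the spirit of the counterexamples of [8, 13], we shall prescribe the optimal wealth and then choose $P$.

**LEMMA 2.3.** *Let $S$ be a locally bounded local martingale under a finite measure $\mu$, and let $\tilde W\in L^1(\mu)$ satisfy $\int(\tilde W-x)\,d\mu=0$. Suppose that $dP=d\mu/U'(\tilde W)$ is a probability measure and that $E[U(\tilde W)^+]<\infty$. Then $U(\tilde W)$ is integrable and $S$ is a market under $P$. If also $u(x,0)\ge E[U(\tilde W)]$, then $W=\tilde W$.*

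PROOF. Put $Y=U'(\tilde W)\in\mathcal Y$. Since $U(w)^-\le w^-U'(w)$, both $U(\tilde W)$ and $V(Y)=U(\tilde W)-Y\tilde W$ are integrable. By the supermartingale property,

$$u(x,0)=E[U(W)]\le E[V(Y)+YW]\le E[V(Y)+xY]=E[U(\tilde W)].$$

Equality in Fenchel's inequality forces $U'(W)=Y$. ∎

**LEMMA 2.4.** *Suppose that the paths of $S$ are constant off an event $A$. Let $0\ne Z\in\mathcal Y$ vanish off $A$, and let $R\ge0$ be a random variable such that*

$$\hat Y+Z\le U'(W-R),\qquad E[RZ]\le\tfrac12\varepsilon NE[Z],\qquad U'(x)\le\tfrac12\varepsilon E[Z].$$

*Then $\bar p(x,N1_A)\ge(1-\varepsilon)N$.*

PROOF. Put $Y=\hat Y+Z$. Then $Y=U'(W-r)$ for some $r\in[0,R]$, so $D(Y)=U(W-r)-U(W)+rY\le RZ$. Let $s=(1-\varepsilon)N$, and let $G$ be the gain of an admissible portfolio. On $A$,

$$U(W+G+s-N)\le U(W)+RZ+YG-\varepsilon NZ.$$

Off $A$ we have $W=x$ and $G=0$, and the utility is at most $U(W)+sU'(x)$. Since $E[YG]\le0$,

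$$h(x,N1_A-s)\le u(x,0)+E[RZ]+sU'(x)-\varepsilon NE[Z]<u(x,0).\qquad∎$$

## 3. Proofs

Theorem 1.1 is the combination of Lemmas 3.1 and 3.2. Lemma 3.3 is needed only for the corollary.

**LEMMA 3.1.** *We have $h=u$ in each of the following cases:*

(i) *there are finitely many periods and (5) holds;*

(ii) *(6) holds;*

(iii) *$S$ is continuous, and (7) and (8) hold with $\alpha\in(0,1]$.*

**LEMMA 3.2.** *Let $\varepsilon\in(0,1)$. There is an example satisfying (9), with one risky asset and*

(i) *two periods and bounded $S$, if (5) fails;*

(ii) *bounded $S$, if (6) fails;*

(iii) *continuous $S$, if (7) holds for some $\alpha>0$ and (8) fails.*

**LEMMA 3.3.** *The utility function of Corollary 1.2 separates in markets with continuous $S$ if $1<\alpha\le\beta$.*

PROOF OF LEMMA 3.1(i). Let $Y=dQ/dP$ be a multiple of a nonzero element of $\mathcal Y_0$. Under $Q$, the process $X$ is a martingale transform with $E_Q[X_T^+]<\infty$. In finite discrete time such a process is a martingale ([6], Theorems 1 and 2). Hence (11) holds and Lemma 2.1 applies. ∎

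PROOF OF LEMMA 3.1(ii). Condition (6), with $z=\max\{1,b/c\}$, implies (5). Put $\varphi(z)=zU'(z)$. Taking $w=cz$ in (6) shows that $\varphi(z)\le\varphi(cz)$ for $z\ge z_0$, for some $z_0\ge1$. Given $w\ge z\ge z_0$, choose $j\ge0$ with $z\le c^jw<z/c$. Then

$$\varphi(w)\le\varphi(c^jw)\le\varphi(z)/c.\tag{13}$$

Let $Y\in\mathcal Y_0$ and $n\ge2z_0$, and on $\Omega_n$ put $z=X_{\tau_n}/2$. Where $W>cz$ we have $czY\le YW^+$. Where $W\le cz$ we use (10) with $r=cz$, followed by (6). In both cases,

$$czY\le D(Y)+YW^++cC\,\frac{(z+W^-)\hat Y}{\varphi(z)}.\tag{14}$$

On $\Omega_n$ we have $E_{\hat Q}[W\mid\mathcal F_{\tau_n}]=2z$ and $W^+\le z+W1_{\{W>z\}}$. Hence

$$E_{\hat Q}[z+W^-\mid\mathcal F_{\tau_n}]\le E_{\hat Q}[W1_{\{W>z\}}\mid\mathcal F_{\tau_n}].$$

Together with (13), this gives

$$E\Big[\frac{(z+W^-)\hat Y}{\varphi(z)};\Omega_n\Big]\le E\Big[\frac{\varphi(W)}{\varphi(z)};\Omega_n\cap\{W>z\}\Big]\le\frac{P(\Omega_n)}c.$$

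By (14), $E[YX_{\tau_n};\Omega_n]\le\frac2cE[D(Y)+YW^++C;\Omega_n]\to0$. Now apply Lemmas 2.2 and 2.1. ∎

PROOF OF LEMMA 3.1(iii). Since $\alpha\le1$, summing (7) gives a constant $\gamma>0$ such that $U'(w-r)\le e^{\gamma(1+r^\alpha)}U'(w)$ for $w\le0\le r$. In particular (5) holds. For $0\le w\le r$ we have $U'(w-r)\le U'(-r)$ and $U'(w)\ge U'(r)$. Therefore

$$U'(w-r)\le K(r)U'(w)\quad\text{for all }w\le r,\qquad K(r):=e^{\gamma(1+r^\alpha)}\frac{U'(0)}{U'(r)}.$$

Suppose that some $Y\in\mathcal Y_0$ violates (11). As $X_{\tau_n}=n$ on $\Omega_n$, Lemma 2.2 gives $\delta>0$ with $E[Y;\Omega_n]\ge\delta/n$ for large $n$. Let $d\nu=Y\,dP$ and $\Lambda=W^++2D(Y)/Y\in L^1(\nu)$.

If $\Lambda<r$, then $W<r$, and (10) gives $Y\le2U'(W-r)\le2K(r)\hat Y$. Taking $n=2^{k+1}$ in (12), we obtain for large $k$

$$\delta2^{-k-1}\le\nu(\Lambda\ge r)+2^{1-k}K(r)\eta(2^k)E[U(W)^+].\tag{15}$$

Put $l_k=\log(1/\eta(2^k))$, $d_k=l_k-l_{k-1}\ge0$ and

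$$r_k=\min\big\{2^{k-1},\ ((d_k-k)^+/\gamma)^{1/\alpha}\big\}.$$

If $r_k>0$, then $\eta(2^{k-1})>\eta(2^k)$, so the supremum defining $\eta(2^{k-1})$ is attained in $[2^{k-1},2^k]$. Thus $\eta(2^{k-1})\le2^kU'(2^{k-1})/U(0)$, and

$$K(r_k)\eta(2^k)\le e^{\gamma-k}\,\frac{U'(0)\,\eta(2^{k-1})}{U'(2^{k-1})}\le e^\gamma\Big(\frac2e\Big)^k\frac{U'(0)}{U(0)}.$$

By (15), $\nu(\Lambda\ge r_k)\ge\delta2^{-k-2}$ for all large $k$; this is trivial when $r_k=0$. The decreasing rearrangement of $\Lambda$ is therefore at least $r_k$ on $(\delta2^{-k-3},\delta2^{-k-2})$, and so $\sum2^{-k}r_k<\infty$.

It follows that $r_k<2^{k-1}$ eventually, and hence that $(2^{-k\alpha}d_k)\in\ell^{1/\alpha}$. Convolution with the summable sequence $(2^{-k\alpha})$ gives $(2^{-k\alpha}l_k)\in\ell^{1/\alpha}$. This says that $\sum2^{-k}l_k^{1/\alpha}<\infty$, contrary to (8). Thus Lemma 2.1 applies. ∎

In the three examples below, $T=2$, and off the event $A$ the price is constant and $\tilde W=x$. We specify $\mu$ on $A$ and put $dP=d\mu/U'(\tilde W)$. Once $P(A)<1$ has been checked, the mass $\mu(A^c)$ is chosen to make $P$ a probability measure.

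PROOF OF LEMMA 3.2(i). Choose $b>0$ and $w_k\le-1$ with $U(w_k)<0$ and $U'(w_k-b)\ge2^k|w_k|U'(w_k)$. Put $z_k=(k+1)|w_k|$, $x=0$ and $N=(b+2)/\varepsilon$.

At time 1 an index $k\ge0$ is revealed, and $A=\{k\ge1\}$. For $k\ge1$, the variable $\tilde W$ is revealed at time 2. It takes the values $1$, $z_k$ and $w_k$ with respective $\mu$-masses

$$\theta2^{-k},\qquad\theta2^{-k}\frac{U'(z_k)}{U(z_k)},\qquad\frac{\theta2^{-k}}{|w_k|}\Big(1+\frac{z_kU'(z_k)}{U(z_k)}\Big),$$

where $\theta>0$ is small. Let $S_t=0$ for $t<2$, and $S_2=\tilde W/z_k$ on $A$. This is a bounded $\mu$-martingale. The quantities $\int|\tilde W|\,d\mu$, $P(A)$ and $E[|U(\tilde W)|;A]$ are all $O(\theta)$. Holding $z_k$ shares when $1\le k\le m$, and none otherwise, is admissible. Letting $m\to\infty$ gives $u(0,0)\ge E[U(\tilde W)]$, so $W=\tilde W$ by Lemma 2.3.

As $\theta\to0$ we have $u(0,0)\to U(0)$, while selling $N1_A$ for $\varepsilon N$ and not trading gives expected utility tending to $U(\varepsilon N)$. Hence $p\le\varepsilon N$ for small $\theta$.

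Now let the premium be $(1-\varepsilon)N$, and let a hedge have gain $G\ge-K$. Given $k\ge1$, we have $G=\lambda_kW$ with $\lambda_k\ge-K/z_k$. So $G\le K/(k+1)\le1$ on the atom where $W=w_k$, for large $k$. There the utility is at most

$$U(w_k-b-1)\le-U'(w_k-b)\le-2^k|w_k|U'(w_k).$$

Each such atom contributes at most $-\theta$ to the expected utility, which is therefore $-\infty$. ∎

PROOF OF LEMMA 3.2(ii). By part (i) we may assume (5). We claim that, for all $c\in(0,1)$, $C$ and $z_0\ge1$, there are $z>z_0$ and $w\le cz$ with

$$\frac{U'(w-cz)}{U'(w)}\ge C\Big(1+\frac{w^-}z\Big)\frac{U(z)}{zU'(z)}.\tag{16}$$

Otherwise the reverse inequality holds for some $c$, $C$ and all $z>z_0$, $w\le cz$. By (5) it extends to $1\le z\le z_0$ with a larger $C$. Taking $w=cz$ and using $U(z)/z\to0$, we get $U'(z)\le c^2U'(cz)$ for large $z$. Then $z^2U'(z)$ is bounded for $z\geq1$, so $U$ is bounded above and (6) holds. This proves the claim.

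*Choice of parameters.* We choose triples $(c_k,z_k,w_k)$ satisfying (16), with $c_k\le1/4$, together with positive numbers $\delta_k$ and $q_k$. We write

$$n_k=z_k/2,\qquad a_k=\delta_kU'(z_k)/U(z_k).$$

Note that $w_k\le n_k/2$ and $a_kz_k\le\delta_k$.

First apply (16) with $c_1=\varepsilon/48$ and $C=1+128/\varepsilon^2$, and set

$$x=n_1,\qquad N=\frac x6,\qquad\delta_1=\frac{\varepsilon U(z_1)}{16},\qquad q_1=\frac{4U(z_1)}{\varepsilon z_1}.$$

Given stage $k$, put $M_k=4q_k(n_k-w_k)$, and choose $\delta_{k+1}$ and $c_{k+1}$ so small that

$$\delta_{k+1}<\frac{a_kn_k}2,\qquad\delta_{k+1}\le\frac{\min\{\varepsilon NU'(3x/2),U(0)\}}{2^{k+2}},\qquad c_{k+1}M_k\le\frac{\varepsilon Nq_1}{2^{k+2}}.\tag{17}$$

Then apply (16) with $c_{k+1}$ and $C=1+2M_k/\delta_{k+1}$, requiring $n_{k+1}>z_k+|w_k|$. Put

$$q_{k+1}=q_k\,\frac{n_k-w_k}{n_{k+1}-w_k}.$$

We have $q_{k+1}\le q_k/2$ and $q_{k+1}z_{k+1}\le M_k$. Thus, at every stage $k\ge1$, (16) holds with $C=1+2q_kz_k/\delta_k$.

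*The market.* The event $A$ consists of atoms $L_k,R_k$, $k\ge1$, and is revealed at time 1. A process $\tilde X$ starts at $x$ and moves only at the times $t_k=2-2^{-k}$. On $A_k=\bigcup_{j\ge k}(L_j\cup R_j)$ it jumps at $t_k$ from $n_k$ to

$$w_k\ \text{ on }L_k,\qquad z_k\ \text{ on }R_k,\qquad n_{k+1}\ \text{ on }A_{k+1}.$$

In the first two cases it then stops. The only further information revealed is the path of $\tilde X$. Let $\tilde W=\tilde X_2$, and obtain $S$ by dividing the $k$th jump of $\tilde X$ by $2^k(n_{k+1}+|w_k|)$, so that $S$ is bounded. Define

$$\mu(L_k)=\frac{a_kn_k+a_{k+1}(n_{k+1}-z_k)}{z_k-w_k},\qquad\mu(R_k)=\frac{a_k(n_k-w_k)-a_{k+1}(n_{k+1}-w_k)}{z_k-w_k}.$$

Both are positive, since $a_{k+1}(n_{k+1}-w_k)\le\delta_{k+1}<a_k(n_k-w_k)$. Moreover,

$$\mu(L_k)+\mu(R_k)=a_k-a_{k+1},\qquad w_k\mu(L_k)+z_k\mu(R_k)=a_kn_k-a_{k+1}n_{k+1}.$$

As $\sum a_kz_k<\infty$, these identities show that $\mu(A_k)=a_k$, that $S$ is a $\mu$-martingale, and that $\tilde W-x$ is $\mu$-integrable with integral zero. We also have

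$$P(L_k\cup R_k)\le\delta_k/U(z_k),\qquad E[U(\tilde W)^+;L_k\cup R_k]\le\delta_k.\tag{18}$$

In particular $P(A)\le\varepsilon/16+1/4\le1/2$. The process $\tilde X$ stopped at $t_k$ is bounded, and its expected utility is at least $E[U(\tilde W);A_{k+1}^c]$. Hence $W=\tilde W$ by Lemma 2.3.

*The price with finite credit.* Define $\nu(L_k)=q_k-q_{k+1}$, and let $\nu$ vanish on all other atoms. By the definition of $q_{k+1}$, the process $S$ is a $\nu$-martingale. So $Z=d\nu/dP\in\mathcal Y$ and $E[Z]=q_1$. Since $\mu(L_k)\ge a_k/(2(1+w_k^-/z_k))$, on $L_k$ we have

$$1+\frac Z{\hat Y}\le\Big(1+\frac{2q_kz_k}{\delta_k}\Big)\Big(1+\frac{w_k^-}{z_k}\Big)\frac{U(z_k)}{z_kU'(z_k)}\le\frac{U'(w_k-c_kz_k)}{U'(w_k)}.$$

In Lemma 2.4 take $R=c_kz_k$ on $L_k$, and $R=0$ elsewhere. By the choice of $c_1$ and (17),

$$E[RZ]\le\sum_kc_kz_kq_k\le\tfrac12\varepsilon Nq_1.$$

Also $U'(x)\le2U(z_1)/z_1=\varepsilon q_1/2$. Hence $\bar p\ge(1-\varepsilon)N$.

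*The indifference price.* Let the seller receive $\varepsilon N$, take the fraction $1-N/(x-w_1)\ge2/3$ of the first jump of $\tilde X$, and then stop trading. This is admissible. Her wealth after paying the claim is at least $w_1$ on $L_1$, at least $3x/2=z_1-3N$ on $R_1$, and nonnegative on $A_2$. Compared with $W$, by (17) and (18), she loses on $A$ at most

$$3NU'(3x/2)P(R_1)+\sum_{k\ge2}\delta_k\le\tfrac7{16}\varepsilon NU'(3x/2)$$

in expected utility. On $A^c$ she gains at least $\frac12\varepsilon NU'(3x/2)$. Hence $p\le\varepsilon N$. ∎

PROOF OF LEMMA 3.2(iii). There are arbitrarily large $x$ with $2xU'(2x)/U(2x)\ge\eta(2x)/2$. Take such an $x\ge\max\{1,U(0)/U'(0)\}$, and put

$$N=\frac x2,\qquad\theta=\frac{\varepsilon U(0)\eta(2x)}{32}\le\frac{\varepsilon xU'(2x)}8.$$

For $k\ge1$ choose $z_k\ge2^kx$ with $z_kU'(z_k)/U(z_k)\ge\eta(2^kx)/2$, and let

$$m_k=\theta2^{-k}\frac{z_kU'(z_k)}{xU(z_k)}.$$

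Let $S^0$ equal $x$ on $[0,1]$ and then follow a Brownian motion, run with the clock $(t-1)/(2-t)$ and absorbed at 0. This is a continuous local martingale with $S^0_2=0$. Its maximum lies in $[2^{k-1}x,2^kx)$ with probability $2^{-k}$.

Under $\mu$, let $\zeta$ be an independent level carrying mass $m_k$ at $z_k$ and the remaining mass at $x$. Let $S$ be $S^0$ stopped on reaching $\zeta$, *in the augmented filtration of $S$ alone*. Put $\tilde W=S_2$ and $A=\{S_2\ne x\}$.

Given $\zeta$, the process $S$ is a bounded martingale which ends at $\zeta$ with probability $x/\zeta$. Therefore

$$E[U(\tilde W);A]\le\sum_k\frac{m_kxU(z_k)}{z_kU'(z_k)}+\frac{U(0)}{U'(0)}\sum_km_k\le2\theta,$$

and $P(A)\le2\theta/U(0)\le1/2$. Holding one share is admissible, so $W=\tilde W$ by Lemma 2.3. Selling the claim for $\varepsilon N$ and not trading gives expected utility at least

$$P(A^c)\big(U(x)+\varepsilon NU'(2x)\big)\ge P(A^c)U(x)+2\theta\ge u(x,0).$$

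Hence $p\le\varepsilon N$.

Let $M=\max_tS_t$, $\pi(s)=\mu(\zeta>s)$ and $Z=\hat Y1_{\{S_2=0\}}/\pi(M)$. By independence, the law of $S$ under $Z\,dP$ is the law of $S^0$. Thus $Z\in\mathcal Y$ and $E[Z]=1$. On $\{S_2=0,\ 2^{k-1}x\le M<2^kx\}$ we have

$$\hat Y+Z\le U'(0)\Big(1+\frac1{m_k}\Big),\qquad m_k\ge\frac{\varepsilon U(0)\,\eta(2^kx)^2}{2^{k+6}x}.$$

By the lower bound in (7), on this event $\hat Y+Z\le U'(-r_k)$, where

$$r_k=C\Big(k+\log x+\log\frac1{\eta(2^kx)}\Big)^{1/\alpha}$$

and $C$ does not depend on $k$ or $x$. Take $R=r_k$ on this event, and $R=0$ where $Z=0$. As (8) fails,

$$E[RZ]=\sum_k2^{-k}r_k\le C'\Big(1+(\log x)^{1/\alpha}+x\int_x^\infty\Big(\log\frac1{\eta(z)}\Big)^{1/\alpha}\frac{dz}{z^2}\Big)=o(x).$$

Since also $U'(x)\to0$, Lemma 2.4 applies for large $x$. ∎

PROOF OF LEMMA 3.3. Here (5) fails, so we construct the hedge directly. As in the Azéma–Yor martingales [2], its size is a function of a running maximum.

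Let $F=x+(H\cdot S)_T$ with $H$ admissible. For $\varepsilon\in(0,1/2)$ put $F_\varepsilon=(1-\varepsilon)F+\varepsilon W$. By concavity,

$$U(F_\varepsilon-B)\ge(1-\varepsilon)U\big(F-B/(1-\varepsilon)\big)+\varepsilon U(W).$$

The expectation of the right side tends to $E[U(F-B)]$ as $\varepsilon\to0$. It therefore suffices to show that $h(x,B)\ge E[U(F_\varepsilon-B)]$. Choose $\kappa\in(0,1)$ with

$$\alpha2^\alpha\kappa+(2\kappa^{1/\alpha}/\varepsilon)^\beta\le2^{-\beta-1}.$$

Let $q=2^{\alpha/(\alpha-1)}>2$, let $c\in(0,1/4)$, and take $J$ with $(1-c)^J\le c$. Define

$$g_j=(1-\varepsilon)(1-c)^{j\wedge J}q^{-(j-J)^+},\qquad s_j=\sum_{i=1}^j2^i(g_{i-1}-g_i),\qquad j\ge0.$$

Summing geometric series gives $s_j\le4c2^jg_j$ for $j\le J$, and $s_j\le C_q2^Jg_J$ for $j>J$. Now $g_J\le c$, and $2^{j\alpha}g_j^{\alpha-1}$ is constant for $j\ge J$. So, for small $c$,

$$s_j^\alpha\le\kappa\,2^{j\alpha}g_j^{\alpha-1}\quad\text{for all }j.\tag{19}$$

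Take $n>\max\{|x|,2\}$ so large that $(1-\varepsilon)F-B\ge-ns_1$, and put $n_j=2^jn$. Let the hedge be $(1-\varepsilon)H-g_0\hat H$ up to $\tau_{n_1}$, and $(1-\varepsilon)H-g_j\hat H$ on $(\tau_{n_j},\tau_{n_{j+1}}]$. On the $j$th interval its gain is

$$(1-\varepsilon)(x+H\cdot S)-g_jX-ns_j.$$

There $X\le n_{j+1}$, and the sequences $(2^jg_j)$ and $(s_j)$ are bounded. Hence the hedge is admissible.

Off $\Omega_{n_1}$ the investor's final wealth, net of the claim, is $F_\varepsilon-B$. On $\Omega_{n_j}\setminus\Omega_{n_{j+1}}$, $j\ge1$, it is at least $v=(1-g_j)W-2ns_j$. If $v\ge W\wedge0$, then $U(v)\ge-U(W)^-$. Otherwise,

$$v^-\le\frac{2ns_j}{g_j},\qquad0\le v^--W^-\le2ns_j,\qquad W^+\le\frac{2ns_j}\varepsilon.$$

In this case (19) and the choice of $\kappa$ give

$$\log\frac{U'(v)}{U'(W)}=(v^-)^\alpha-(W^-)^\alpha+(W^+)^\beta\le\tfrac12(n_j/2)^\beta.$$

In both cases, therefore,

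$$U(v)\ge-U(W)^--2n_j\hat Y\exp\big(\tfrac12(n_j/2)^\beta\big).$$

By (12), $E[\hat Y;\Omega_{n_j}]\le C\exp(-(n_j/2)^\beta)$. Consequently

$$h(x,B)\ge E[U(F_\varepsilon-B);\Omega_{n_1}^c]-E[U(W)^-;\Omega_{n_1}]-2C\sum_{j\ge1}n_j\exp\big(-\tfrac12(n_j/2)^\beta\big).$$

Let $n\to\infty$. ∎

PROOF OF COROLLARY 1.2. Conditions (1) and (7) hold, and (5) holds exactly when $\alpha\le1$.

If $\alpha\le\min\{1,\beta\}$, then for $z\ge1$ and $w\le cz$,

$$\log\frac{U'(w-cz)}{U'(w)}\le(cz)^\alpha+(cz)^\beta.$$

This gives (6) for small $c$. Conversely, (6) implies (5), and with $w=0$ it implies $\alpha\le\beta$.

Finally, $\log(1/\eta(z))\sim z^\beta$, so (8) holds exactly when $\alpha\le\beta$. The assertion for continuous prices follows from Lemmas 3.1(iii), 3.2(iii) and 3.3. ∎
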